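# A nonlinear Hille–Yosida theorem for monotone operators and commuting semigroups in an Hadamard space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every continuous semigroup of nonexpansive mappings on a closed convex subset of an Hadamard space is generated by a monotone operator satisfying the range condition. The resolvents of the operator are uniquely determined, and they are strong limits of an implicit viscosity scheme. This extends Kōmura's theorem from Hilbert spaces to all Hadamard spaces. We then prove a version with several parameters, which appears to be new even in Hilbert spaces: finitely or countably many commuting semigroups on the same set are simultaneously differentiable on a dense subset. In a finite-dimensional Hadamard space, one dense set serves for all semigroups defined on the whole space, commuting or not. For finitely many operators with commuting semigroups, we also identify the limit of a critically scaled viscosity scheme built from a finite sum of resolvents, without assuming a common zero.

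**Keywords** Monotone operators · Range condition · Nonexpansive semigroups · Kōmura's theorem · Viscosity iterations · CAT(0) space

**Mathematics Subject Classification** 47H20 · 47H05 · 47H09 · 53C23

## 1 Introduction

Let $X$ be an Hadamard space and let $X^*$ be its dual in the sense of Ahmadi Kakavandi and Amini [1]. Khatibzadeh and Ranjbar [16] defined monotone operators $A:X\to2^{X^*}$ and their resolvents $J^A_\lambda$, and used the proximal point algorithm to solve the inclusion

$$0\in Ax.\tag{1.1}$$

Izuchukwu, Mebawondu, Aremu, Abass and Mewomo [14] considered a finite family $A_1,\dots,A_N$ and the implicit viscosity scheme

$$\begin{cases}y_n=\beta_0x_n\oplus\beta_1J^{A_1}_{\lambda_n}x_n\oplus\cdots\oplus\beta_NJ^{A_N}_{\lambda_n}x_n,\\ x_n=\alpha_nh(x_n)\oplus(1-\alpha_n)Ty_n,\end{cases}\tag{1.2}$$

where $h$ is a contraction and $T$ is nonexpansive. Their strong convergence theorem assumes that $\lambda_n$ stays away from zero and that $T$ fixes a common zero of the operators.

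These results rest on the *range condition*, which requires the resolvents to be defined everywhere. Which operators satisfy it? Those used in the applications in [14] are all subdifferentials.

In a Hilbert space there are two classical answers. By Minty's theorem [21], they are the maximal monotone operators. This answer fails in Hadamard spaces: Chaipunya [10] recently found a monotone operator on an $\mathbb R$-tree that has no monotone extension satisfying the range condition.

The second answer is the nonlinear Hille–Yosida theorem: they are the generators of nonexpansive semigroups on closed convex sets. Its difficult half, that every such semigroup has a generator, is due to Kōmura [19] (see also [13, 15]). Baillon [5] and Reich [22, 23] carried it to Banach spaces with a sufficiently smooth norm. In Hadamard spaces, semigroups have been constructed from convex functions [20], from nonexpansive mappings [3, 24] and from monotone vector fields [11]. To our knowledge, the converse has not been proved in this setting.

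We show that the second answer holds in every Hadamard space, and we extend it to families.

1. Nonexpansive semigroups on closed convex sets correspond one-to-one to the resolvent families of monotone operators satisfying the range condition (Theorem 3.3). Each semigroup has a derivative in the tangent cone on a dense set (Theorem 3.4).
2. Countably many commuting semigroups on the same set are simultaneously differentiable on a dense subset. For finite families the result is quantitative (Theorem 3.6). We know of no earlier result of this kind even for two nonlinear semigroups in a Hilbert space.
3. If $X$ is finite-dimensional, there is a dense set, depending only on $X$, on which every nonexpansive semigroup on $X$ is differentiable (Theorem 3.9).

The first two results need no compactness, lower curvature bound or extendability of geodesics. In Sect. 4 we return to (1.2) with $T=I$ and $\lambda_n$ of the order of $\alpha_n$. If the semigroups of the $A_i$ commute, the scheme then computes the resolvent of the generator of their product.

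For one semigroup, we adapt Bénilan's integral inequality [7] and Reich's device of minimizing a limit of squared distances [22]. The passage from an operator to its semigroup follows [12, 18], and is known for vector fields [11]. These arguments do not treat two semigroups, because the resolvents of one need not commute with the other. For families we therefore use barycenters of orbits. As in nonlinear ergodic theory [4], the loss of variance measures how far a nonexpansive mapping is from preserving a barycenter. The new step is an iteration of this averaging which removes an additive error while almost preserving the Lipschitz constants.

## 2 Preliminaries

Standard facts on Hadamard spaces can be found in [2, 9].

**Definition 2.1** In a geodesic space, $tx\oplus(1-t)y$ denotes the point of a geodesic from $x$ to $y$ at distance $(1-t)d(x,y)$ from $x$. A complete geodesic space $X$ is an *Hadamard space* if, for all $x,y,z\in X$ and $t\in[0,1]$,

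$$d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y).\tag{2.1}$$

From now on, $X$ is an Hadamard space and $C$ is a nonempty closed convex subset of $X$. The metric projection $P_C$ is nonexpansive, and

$$d(tx\oplus(1-t)y,\,tx'\oplus(1-t)y')\le td(x,x')+(1-t)d(y,y').\tag{2.2}$$

For positive weights with sum one, the finite sum is defined as in [14] by

$$\bigoplus_{i=0}^N\beta_ix_i=(1-\beta_N)\Big(\bigoplus_{i=0}^{N-1}\frac{\beta_i}{1-\beta_N}x_i\Big)\oplus\beta_Nx_N.$$

By induction, a finite sum of nonexpansive mappings is nonexpansive, and

$$d^2\Big(\bigoplus_{i=0}^N\beta_ix_i,y\Big)\le\sum_{i=0}^N\beta_id^2(x_i,y).\tag{2.3}$$

Let $\Sigma_xX$ be the completed space of directions at $x$, with the angle metric. The tangent cone $T_xX$ is the Euclidean cone over it. We write $\log_xy\in T_xX$ for the vector of length $d(x,y)$ pointing towards $y$. For $y,z\ne x$ we have

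$$d^2(y,z)\ge d^2(x,y)+d^2(x,z)-2d(x,y)d(x,z)\cos\angle_x(y,z).\tag{2.4}$$

**Definition 2.2** [1, 8] The *quasilinearization* is

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$

It satisfies the Cauchy–Schwarz inequality $|\langle\overrightarrow{ab},\overrightarrow{xy}\rangle|\le d(a,b)d(x,y)$. The *dual space* $X^*$ consists of the functionals $x^*=[t\overrightarrow{ab}]$, $t\in\mathbb R$, given by $\langle x^*,\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. We write $\|x^*\|$ for the least $L$ such that $|\langle x^*,\overrightarrow{xy}\rangle|\le Ld(x,y)$ for all $x,y$.

We shall use the abbreviation

$$Q(x,z,y)=2\langle\overrightarrow{zx},\overrightarrow{yz}\rangle=d^2(x,y)-d^2(x,z)-d^2(z,y).$$

**Lemma 2.3** *Let $x,y,y',z,p\in X$.*

(i) *$Q(x,z,y)\le2d(x,z)d(z,y)$ and $Q(x,z,y)+Q(x,y,z)=-2d^2(y,z)$.*

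(ii) *$Q(x,z,\frac12z\oplus\frac12y)\le\frac12Q(x,z,y)$.*

(iii) *If $z=\alpha x\oplus(1-\alpha)p$ with $0<\alpha<1$, then $d^2(z,y)-d^2(p,y)\le\frac{\alpha}{1-\alpha}Q(x,z,y)$.*

(iv) *If $d(x,y),d(x,y')\le R$ and $D=d(x,z)$, then $Q(x,z,y)\le R^2-D^2$ and $d^2(z,y')-d^2(z,y)\ge-4RD-R^2$.*

*Proof* Parts (i) and (iv) follow from the definition and the triangle inequality. Part (ii) is (2.1) with $t=\frac12$. For (iii), apply (2.1) and use $(1-\alpha)d^2(x,p)\ge d^2(x,z)$. □

**Definition 2.4** [16] An operator $A:X\to2^{X^*}$, with domain $D(A)=\{x:Ax\ne\emptyset\}$, is *monotone* if $\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its *resolvents* are

$$J^A_\lambda x=\{z\in X:[\lambda^{-1}\overrightarrow{zx}]\in Az\},\qquad\lambda>0.$$

It satisfies the *range condition* if all these sets are nonempty.

For such an operator, $J_\lambda=J^A_\lambda$ is single-valued and nonexpansive, and its fixed points are the zeros of $A$ [16]. Monotonicity gives

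$$\lambda^{-1}Q(x,J_\lambda x,J_\mu y)+\mu^{-1}Q(y,J_\mu y,J_\lambda x)\ge0.\tag{2.5}$$

For $x^*\in Ax$ it also gives $d^2(x,J_\lambda x)\le\lambda\langle x^*,\overrightarrow{(J_\lambda x)x}\rangle$, so that

$$d(x,J_\lambda x)\le\lambda\|x^*\|.\tag{2.6}$$

**Definition 2.5** A *nonexpansive semigroup* on $C$ is a family of nonexpansive mappings $S(t):C\to C$, $t\ge0$, such that $S(0)=I$, $S(t+s)=S(t)S(s)$ and every orbit $t\mapsto S(t)x$ is continuous. Its *speed* at $x\in C$ is

$$|S|(x)=\sup_{t>0}\frac{d(S(t)x,x)}{t}\in[0,\infty].$$

We call $S$ *differentiable at $x$* if $t^{-1}\log_xS(t)x$ converges in $T_xX$ as $t\downarrow0$. Semigroups $S_i$ on $C$ *commute* if $S_i(s)S_j(t)=S_j(t)S_i(s)$ for all $i,j,s,t$.

The speed is lower semicontinuous. Since $t\mapsto d(S(t)x,x)$ is continuous and subadditive, the supremum defining it is also the limit as $t\downarrow0$.

**Lemma 2.6** [2, Proposition 2.2.17] *Let $\Phi:X\to[0,\infty)$ be continuous and satisfy*

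$$\Phi(tx\oplus(1-t)y)\le t\Phi(x)+(1-t)\Phi(y)-t(1-t)d^2(x,y)$$

*for all $x,y\in X$ and $t\in[0,1]$. Then $\Phi$ has a unique minimizer $z$, and $\Phi(y)\ge\Phi(z)+d^2(y,z)$ for all $y$.*

For a compactly supported probability measure $\nu$, the minimizer of $y\mapsto\int d^2(y,\cdot)\,d\nu$ is its *barycenter* $\operatorname{bar}\nu$.

**Lemma 2.7** [25, Proposition 6.1 and Theorem 6.3] *Let $\nu,\nu'$ be compactly supported probability measures on $C$. Then $\operatorname{bar}\nu\in C$, and $d(\operatorname{bar}\nu,\operatorname{bar}\nu')\le\int d(y,y')\,d\pi(y,y')$ for every coupling $\pi$ of $\nu$ and $\nu'$.*

The following reduction to constant anchors is due to Suzuki [26].

**Lemma 2.8** *Let $W_n:X\to X$ be nonexpansive and $\alpha_n\in(0,1)$. Let $R_nx$ be the solution of $z=\alpha_nx\oplus(1-\alpha_n)W_nz$, and suppose that $R_nx\to Rx$ for every $x$. If $h$ is a contraction on $X$, then the solutions of $x_n=\alpha_nh(x_n)\oplus(1-\alpha_n)W_nx_n$ converge to the unique fixed point of $R\circ h$.*

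*Proof* By (2.2) and Banach's principle, both equations have unique solutions, and $R_n$ and $R$ are nonexpansive. Let $\tau<1$ be the coefficient of $h$ and let $z=Rh(z)$. Since $x_n=R_nh(x_n)$, we get $(1-\tau)d(x_n,z)\le d(R_nh(z),Rh(z))\to0$. □

The last lemma is needed only for Theorem 3.9. Dimension means Kleiner's geometric dimension, which equals the supremum of the topological dimensions of compact subsets [17, Theorem A].

**Lemma 2.9** *Let $Y$ be an Hadamard space of dimension $n$, where $1\le n<\infty$.*

(i) [17, Theorem B] *Each $\Sigma_pY$ is a CAT(1) space of dimension at most $n-1$. For some $p$, it contains an isometric copy of the round unit sphere $\mathbb S^{n-1}$.*

(ii) [6, Lemma 3.1] *If $\Sigma_pY$ contains such a sphere, then every element of $\Sigma_pY$ is at distance $\pi$ from some point of the sphere.*

## 3 Main results

Let $S$ be a nonexpansive semigroup on $C$. Given $x\in X$ and $\lambda>0$, put

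$$E(z;w,s)=d^2(z,S(s)w)-d^2(z,w)-\frac1\lambda\int_0^sQ(x,z,S(r)w)\,dr.$$

We denote by $V(x,\lambda)$ the following variational inequality:

$$\text{find }z\in C\text{ such that }E(z;w,s)\le0\quad\text{for all }w\in C,\ s>0.\tag{3.1}$$

It involves only the semigroup. Its solution will turn out to be the value of the resolvent at $x$.

**Lemma 3.1** *Suppose that $z$ solves $V(x,\lambda)$.*

(i) *If $z'$ solves $V(x',\mu)$, then $\lambda^{-1}Q(x,z,z')+\mu^{-1}Q(x',z',z)\ge0$. In particular, $z$ is the only solution of $V(x,\lambda)$.*

(ii) *$|S|(z)\le d(x,z)/\lambda$.*

(iii) *If $x\in C$, then $d(x,z)\le\lambda|S|(x)$ and $d(x,z)\le5\max_{0\le r\le\lambda}d(S(r)x,x)$.*

*Proof* (i) The midpoint $m\in C$ of $z$ and $z'$ minimizes $d^2(z,\cdot)+d^2(z',\cdot)$. Adding the two inequalities (3.1) with $w=m$ therefore gives

$$0\le\int_0^s\big[\lambda^{-1}Q(x,z,S(r)m)+\mu^{-1}Q(x',z',S(r)m)\big]dr.$$

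Divide by $s$, let $s\downarrow0$ and apply Lemma 2.3(ii). If $x'=x$ and $\mu=\lambda$, the result reads $-2d^2(z,z')\ge0$.

(ii) Put $\varphi(s)=d(S(s)z,z)$ and $L=d(x,z)/\lambda$. Taking $w=z$ and using Lemma 2.3(i), we get $\varphi^2(s)\le2L\int_0^s\varphi$. For $\delta>0$, the function $(\delta^2+2L\int_0^s\varphi)^{1/2}$ thus dominates $\varphi$ and has derivative at most $L$. Hence $\varphi(s)\le\delta+Ls$, and we let $\delta\downarrow0$.

(iii) Put $D=d(x,z)$ and take $w=x$. Since $Q(x,z,x)=-2D^2$, we obtain

$$\liminf_{s\downarrow0}\frac{D^2-d^2(z,S(s)x)}{s}\ge\frac{2D^2}{\lambda}.\tag{3.2}$$

The numerator is at most $2D\,d(S(s)x,x)$, so $D\le\lambda|S|(x)$. Now let $R$ be the maximum in the statement and take $s=\lambda$. Lemma 2.3(iv) gives $-4RD-R^2\le R^2-D^2$, whence $D\le5R$. □

The next lemma takes the place of compactness.

**Lemma 3.2** *Let $\{z_n\}$ be a bounded sequence in $X$ with $d(z_n,C)\to0$. Suppose that $\limsup_nE(z_n;w,s)\le0$ for all $s>0$ and all $w$ in a dense subset of $C$. Then $\{z_n\}$ converges strongly to a solution of $V(x,\lambda)$.*

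*Proof* The functions $E(z_n;\cdot,s)$ are Lipschitz on bounded sets, uniformly in $n$. So the hypothesis holds for every $w\in C$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put $\Phi(y)=\lim_{\mathcal U}d^2(z_n,y)$. By (2.1), Lemma 2.6 applies to $\Phi$. Let $z$ be its minimizer. Since $d(z_n,C)\to0$ and $P_C$ is nonexpansive, $\Phi(P_Cz)\le\Phi(z)$. Hence $z\in C$.

The functions $r\mapsto d^2(z_n,S(r)z)$ are equicontinuous on $[0,s]$, so they converge uniformly along $\mathcal U$. The hypothesis with $w=z$ gives

$$0\le\Phi(S(s)z)-\Phi(z)\le\frac1\lambda\int_0^s\big[d^2(x,S(r)z)-\Phi(x)-\Phi(S(r)z)\big]dr.$$

Divide by $s$ and let $s\downarrow0$. Together with Lemma 2.6, this yields

$$\Phi(x)+\Phi(z)\le d^2(x,z)\le\Phi(x)-\Phi(z).$$

Thus $\Phi(z)=0$. Consequently $z_n\to z$ along $\mathcal U$, and $z$ solves $V(x,\lambda)$. By Lemma 3.1(i), the limit is the same for every free ultrafilter. Hence the whole sequence converges. □

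We say that a monotone operator $A$ satisfying the range condition *generates* $S$ if $\overline{D(A)}=C$ and

$$S(t)x=\lim_{n\to\infty}\big(J^A_{t/n}\big)^nx\qquad(x\in C,\ t>0).\tag{3.3}$$

**Theorem 3.3** *Let $X$ be an Hadamard space.*

(a) *Every nonexpansive semigroup $S$ on a nonempty closed convex set $C\subset X$ is generated by a monotone operator $A:X\to2^{X^*}$ satisfying the range condition.*

(b) *Conversely, let $A$ be monotone and satisfy the range condition. Then $\overline{D(A)}$ is convex, $A$ generates a nonexpansive semigroup on it, and $J^A_\lambda x$ solves $V(x,\lambda)$ for this semigroup. Two such operators generate the same semigroup if and only if they have the same resolvents.*

(c) *Let $A$ generate $S$ and let $h$ be a contraction on $X$. Suppose that $t_n>0$, $\alpha_n\in(0,1)$, $t_n\to0$ and $t_n/\alpha_n\to\lambda\in(0,\infty)$. Then the sequence defined by*

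$$x_n=\alpha_nh(x_n)\oplus(1-\alpha_n)S(t_n)P_Cx_n\tag{3.4}$$

*converges strongly to the unique fixed point of $J^A_\lambda\circ h$.*

*Proof* **Step 1** We solve $V(x,\lambda)$ for a given semigroup $S$.

Take $t_n,\alpha_n$ as in (c), and let $z_n$ solve (3.4) with $h\equiv x$. Then $\alpha_n\to0$ and $\lambda_n:=t_n(1-\alpha_n)/\alpha_n\to\lambda$. For $w\in C$ we have $d(S(t_n)P_Cz_n,S(t_n)w)\le d(z_n,w)$. So Lemma 2.3(iii) gives

$$d^2(z_n,S(t_n)w)-d^2(z_n,w)\le\frac{t_n}{\lambda_n}Q(x,z_n,S(t_n)w).$$

Fix $s>0$ and put $m_n=\lceil s/t_n\rceil$. Summing along the orbit of $w$, we get

$$d^2(z_n,S(m_nt_n)w)-d^2(z_n,w)\le\frac{t_n}{\lambda_n}\sum_{k=1}^{m_n}Q(x,z_n,S(kt_n)w).\tag{3.5}$$

The orbit points in (3.5) lie within a distance $R$ of $x$ that does not depend on $n$. With $D_n=d(x,z_n)$, Lemma 2.3(iv) gives

$$-4RD_n-R^2\le\frac{m_nt_n}{\lambda_n}(R^2-D_n^2).$$

Since $m_nt_n/\lambda_n\to s/\lambda>0$, the sequence $\{z_n\}$ is bounded. Moreover, $d(z_n,C)\le\alpha_nD_n/(1-\alpha_n)\to0$.

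The functions $r\mapsto Q(x,z_n,S(r)w)$ are uniformly bounded and equicontinuous on bounded intervals. We may therefore replace the Riemann sum in (3.5) by the integral, and obtain $\limsup_nE(z_n;w,s)\le0$. By Lemma 3.2, $z_n$ converges to the unique solution of $V(x,\lambda)$. Denote it by $J_\lambda x$.

**Step 2** We construct the operator. Put

$$Az=\big\{[\lambda^{-1}\overrightarrow{zx}]:x\in X,\ \lambda>0,\ J_\lambda x=z\big\}.$$

Lemma 3.1(i) says exactly that $A$ is monotone. By construction it satisfies the range condition. Its resolvents are single-valued, so $J^A_\lambda=J_\lambda$. By Lemma 3.1(iii), $J_\lambda x\to x$ as $\lambda\downarrow0$ for every $x\in C$. Hence $\overline{D(A)}=C$. By Lemma 3.1(ii), the speed is finite on $D(A)$.

**Step 3** We prove (3.3).

Let $x\in C$ have finite speed $L$, and put $f_m(t)=d^2(J_\lambda^mx,S(t)x)$. These functions are locally Lipschitz. We have $f_0(t)\le L^2t^2$, and Lemma 3.1(iii) gives $f_m(0)\le L^2m^2\lambda^2$. For $m\ge1$, the point $J_\lambda^mx$ solves $V(J_\lambda^{m-1}x,\lambda)$. Taking $w=S(t)x$ in (3.1) gives

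$$\lambda f_m'\le f_{m-1}-f_m\quad\text{almost everywhere}.$$

The functions $g_m(t)=L^2\big((m\lambda-t)^2+m\lambda^2\big)$ satisfy $\lambda g_m'=g_{m-1}-g_m$. If $f_{m-1}\le g_{m-1}$, then $e^{t/\lambda}(f_m-g_m)$ is nonincreasing and is nonpositive at $t=0$. By induction, $f_m\le g_m$ for all $m$. In particular,

$$d\big(J_{t/n}^nx,S(t)x\big)\le Lt/\sqrt n.$$

Points of finite speed are dense in $C$ and all the mappings are nonexpansive, so (3.3) follows. This proves (a).

**Step 4** We construct the semigroup of a given operator.

Let $A$ be as in (b). Write $J_\lambda=J^A_\lambda$ and $C=\overline{D(A)}$. By (2.6) and nonexpansiveness, $J_\lambda x\to x$ as $\lambda\downarrow0$ for $x\in C$. Thus $C$ is the closure of the union of the ranges of the resolvents.

Let $p$ be the midpoint of $x,y\in C$. The upper limits of $d(J_\lambda p,x)$ and $d(J_\lambda p,y)$ are at most $\frac12d(x,y)$. By (2.1), $J_\lambda p\to p$. Hence $p\in C$, and $C$ is convex.

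Let $x^*\in Ax$ and $L=\|x^*\|$, and put $a_{m,n}=d^2(J_\lambda^mx,J_\mu^nx)$. From (2.5),

$$(\lambda+\mu)a_{m,n}\le\mu a_{m-1,n}+\lambda a_{m,n-1}\qquad(m,n\ge1).$$

We claim that

$$a_{m,n}\le L^2\big((m\lambda-n\mu)^2+m\lambda^2+n\mu^2\big).\tag{3.6}$$

For $mn=0$ this follows from (2.6). The right side of (3.6) satisfies the recursion with equality, so the claim follows by induction on $m+n$.

By (3.6), $J_\lambda^mx$ has a limit $S(t)x$ as $\lambda\to0$ and $m\lambda\to t$. The convergence is uniform on bounded time intervals, and the limit is $L$-Lipschitz in $t$. By nonexpansiveness, the convergence and the continuity of orbits extend to all $x\in C$. The identity $J_\lambda^{m+n}=J_\lambda^mJ_\lambda^n$ gives the semigroup law.

**Step 5** We identify the resolvents.

Let $x\in X$ and $z=J_\lambda x$. For $y\in X$ and $\mu>0$, (2.5) implies

$$d^2(z,J_\mu y)-d^2(z,y)\le\frac\mu\lambda Q(x,z,J_\mu y).$$

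Take $w\in C$ and $\mu=s/n$, sum over $y=J_\mu^kw$ for $0\le k<n$, and let $n\to\infty$. The result is (3.1). So the semigroup determines the resolvents, by Lemma 3.1(i). By Step 4, the resolvents determine $C$ and the semigroup. This proves (b).

Part (c) follows from Step 1, part (b) and Lemma 2.8. □

The generator is also a derivative in the geometric sense.

**Theorem 3.4** *Let $S$ be a nonexpansive semigroup on $C$, generated by $A$. For $x\in C$,*

$$|S|(J^A_\lambda x)\le\frac{d(x,J^A_\lambda x)}{\lambda}\le|S|(x),\qquad\lim_{\lambda\downarrow0}\frac{d(x,J^A_\lambda x)}{\lambda}=|S|(x).\tag{3.7}$$

*In particular, the zeros of $A$ are the common fixed points of the mappings $S(t)$. The semigroup is differentiable at $x$ if and only if $|S|(x)<\infty$. Such points are dense in $C$, and at each of them*

$$\lim_{t\downarrow0}t^{-1}\log_xS(t)x=\lim_{\lambda\downarrow0}\lambda^{-1}\log_xJ^A_\lambda x.\tag{3.8}$$

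*Proof* The inequalities in (3.7) come from Lemma 3.1. Since $J^A_\lambda x\to x$, points of finite speed are dense, and lower semicontinuity gives the limit in (3.7). Differentiability at $x$ clearly forces $L=|S|(x)$ to be finite. If $L=0$, both sides of (3.8) vanish.

Let $0<L<\infty$, and take $\lambda$ so small that $L_\lambda=d(x,J^A_\lambda x)/\lambda>0$. By (2.4) and (3.2),

$$\liminf_{t\downarrow0}\cos\angle_x(J^A_\lambda x,S(t)x)\ge L_\lambda/L.$$

The right side tends to $1$ as $\lambda\downarrow0$. By the triangle inequality for angles, the directions of $S(t)x$ are Cauchy in $\Sigma_xX$ as $t\downarrow0$, and the directions of $J^A_\lambda x$ have the same limit. The lengths on both sides of (3.8) tend to $L$. □

We now turn to commuting nonexpansive semigroups $S_1,\dots,S_N$ on $C$. For $t\in[0,\infty)^N$, write $\mathbf S(t)=S_1(t_1)\cdots S_N(t_N)$. Commutativity gives

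$$d(\mathbf S(t)x,\mathbf S(t')x)\le\sum_{i=1}^Nd\big(S_i(|t_i-t_i'|)x,x\big).\tag{3.9}$$

We say that $x\in C$ has *type $(L,\eta)$* if $d(S_i(r)x,x)\le Lr+\eta$ for all $r\ge0$ and all $i$. The key lemma halves $\eta$ at a small cost in $L$.

**Lemma 3.5** *Let $x$ have type $(L,\eta)$, where $0\le L\le2$ and $\eta>0$, and let $0<\varepsilon\le1$. Then there is a point $z\in C$ of type $(L+2\varepsilon,\eta/2)$ with $d(x,z)\le75N^3\varepsilon^{-3}\eta$.*

*Proof* Put $\rho=\eta/\varepsilon$. For $t\in[0,\infty)^N$, let $\nu_t$ be the image of the uniform probability measure on the cube $t+[0,\rho]^N$ under the map $\sigma\mapsto\mathbf S(\sigma)x$. This map is continuous by (3.9). Set

$$b(t)=\operatorname{bar}\nu_t,\qquad v(t)=\int d^2(b(t),\cdot)\,d\nu_t.$$

Let $e_i$ be the $i$th unit vector and let $0\le r\le\rho$. The cube based at $t+re_i$ is obtained from the cube based at $t$ by translating a slab of relative volume $r/\rho$ through $\rho e_i$. This defines a coupling. By Lemma 2.7 and (3.9),

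$$d(b(t+re_i),b(t))\le\frac r\rho(L\rho+\eta)=(L+\varepsilon)r.\tag{3.10}$$

Thus $b$ is Lipschitz, but it need not be an orbit.

For $s\in[0,\infty)^N$, the measure $\nu_{t+s}$ is the image of $\nu_t$ under the nonexpansive mapping $\mathbf S(s)$. By Lemma 2.6,

$$v(t+s)+d^2(\mathbf S(s)b(t),b(t+s))\le\int d^2(\mathbf S(s)b(t),\cdot)\,d\nu_{t+s}\le v(t).\tag{3.11}$$

In particular, $v$ is nonincreasing in each variable. Also, by (3.9),

$$v(0)\le\int d^2(x,\cdot)\,d\nu_0\le N^2(L\rho+\eta)^2\le9N^2\rho^2.$$

Put $n=\lceil36N^2/\varepsilon^2\rceil$ and $\mathbf 1=(1,\dots,1)$. Since $v\ge0$, there is a point $t=k\rho\mathbf 1$, with $k\in\{0,\dots,n-1\}$, such that

$$v(t)-v(t+\rho\mathbf 1)\le v(0)/n\le\eta^2/4.$$

Take $z=b(t)$. For $0\le r\le\rho$, (3.11) and the monotonicity of $v$ give $d(S_i(r)z,b(t+re_i))\le\eta/2$. Combining this with (3.10), we get

$$d(S_i(r)z,z)\le(L+\varepsilon)r+\eta/2\qquad(0\le r\le\rho).$$

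By subadditivity, for every $r\ge0$,

$$d(S_i(r)z,z)\le(L+\varepsilon)r+\Big(\frac r\rho+1\Big)\frac\eta2\le(L+2\varepsilon)r+\frac\eta2.$$

Finally, the cube defining $\nu_t$ lies in $[0,n\rho]^N$, and $n\le37N^2/\varepsilon^2$. Lemma 2.7 and (3.9) give $d(x,z)\le N(Ln\rho+\eta)\le75N^3\varepsilon^{-3}\eta$. □

**Theorem 3.6** *There is an absolute constant $K$ such that the following holds for every nonempty closed convex subset $C$ of an Hadamard space.*

(a) *Let $S_1,\dots,S_N$ be commuting nonexpansive semigroups on $C$. Suppose that $x\in C$ and the positive numbers $L_1,\dots,L_N,\eta$ satisfy*

$$d(S_i(r)x,x)\le L_ir+\eta\qquad(r\ge0,\ 1\le i\le N).$$

*Then for each $\varepsilon\in(0,1]$ there is $z\in C$ with*

$$d(x,z)\le KN^3\varepsilon^{-3}\eta,\qquad|S_i|(z)\le(1+\varepsilon)L_i\quad(1\le i\le N).$$

(b) *For every finite or countable family of commuting nonexpansive semigroups on $C$, the points at which all of them are differentiable form a dense subset of $C$.*

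*Proof* **Step 1** We prove (a). After rescaling time in each semigroup, we may assume that $L_i=1$ for all $i$. Put

$$\varepsilon_k=\frac{\varepsilon}{2(k+1)(k+2)},\qquad\text{so that}\qquad\sum_{k\ge0}2\varepsilon_k=\varepsilon.$$

Starting from $x_0=x$, apply Lemma 3.5 successively with $\varepsilon_0,\varepsilon_1,\dots$. We obtain points $x_k$ of type $\big(1+2\sum_{j<k}\varepsilon_j,\ 2^{-k}\eta\big)$. The first entry never exceeds $1+\varepsilon\le2$, so the lemma applies at every stage. Moreover,

$$\sum_{k\ge0}d(x_k,x_{k+1})\le KN^3\varepsilon^{-3}\eta,\qquad K=600\sum_{k\ge0}2^{-k}(k+1)^3(k+2)^3<\infty.$$

Hence $x_k$ converges to some $z\in C$ within the stated distance of $x$. Letting $k\to\infty$ in $d(S_i(r)x_k,x_k)\le(1+\varepsilon)r+2^{-k}\eta$ gives $|S_i|(z)\le1+\varepsilon$.

**Step 2** We prove (b). Let the family be $S_1,S_2,\dots$, and fix $z_0\in C$ and $\delta>0$. Suppose that, for some $N\ge0$, we have $z_N\in C$ and finite numbers $M_i$ with $|S_i|(z_N)<M_i$ for $1\le i\le N$.

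Choose $L_i>|S_i|(z_N)$ and $\varepsilon\in(0,1]$ such that $(1+\varepsilon)L_i<M_i$ for $i\le N$. Then choose $\eta>0$ with

$$K(N+1)^3\varepsilon^{-3}\eta\le2^{-N-1}\delta.$$

By continuity, there is $r_0>0$ such that $d(S_{N+1}(r)z_N,z_N)\le\eta$ for $r\le r_0$. By subadditivity, this distance is at most $L_{N+1}r+\eta$ for all $r$, where $L_{N+1}=\eta/r_0$. Put $M_{N+1}=3L_{N+1}$. Part (a) provides a point $z_{N+1}$ with

$$d(z_N,z_{N+1})\le2^{-N-1}\delta,\qquad|S_i|(z_{N+1})<M_i\quad(i\le N+1).$$

Let $z$ be the limit of these points, or the last of them if the family is finite. Then $d(z,z_0)\le\delta$, and lower semicontinuity gives $|S_i|(z)\le M_i$ for all $i$. Theorem 3.4 completes the proof. □

Taking $X$ to be a Hilbert space, we obtain Kōmura's theorem with several parameters.

**Corollary 3.7** *Let $S_1,\dots,S_N$ be commuting nonexpansive semigroups on a nonempty closed convex subset $C$ of a Hilbert space $H$. For every $x$ in a dense subset of $C$ there are $v_1,\dots,v_N\in H$ such that*

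$$S_1(t_1)\cdots S_N(t_N)x=x+\sum_{i=1}^Nt_iv_i+o(|t|)\qquad(t\to0,\ t_i\ge0).$$

*Proof* Let $w$ have finite speed for every $S_i$. By (3.9), the map $t\mapsto\mathbf S(t)w$ is Lipschitz. By Rademacher's theorem for Hilbert-valued maps, it is Fréchet differentiable at interior points $t^0$ arbitrarily close to $0$. The points $x=\mathbf S(t^0)w$ have the required property, and they are dense by Theorem 3.6(b). □

**Remark 3.8** Neither commutativity nor countability can be dropped from Theorem 3.6(b). Regard complex $L^2(\mathbb R)$ as a real Hilbert space. For a real measurable function $q$, the group $f\mapsto e^{itq}f$ has finite speed at $f$ exactly when $qf\in L^2$. These groups commute, and only $f=0$ has finite speed for all of them.

Next, take a finite function $q$ that is square integrable on no interval. A point of finite speed for the translation group lies in $H^1(\mathbb R)$ and is therefore continuous. So only $f=0$ has finite speed for both the translation group and $f\mapsto e^{itq}f$.

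For semigroups on the whole space, both restrictions disappear in finite dimensions.

**Theorem 3.9** *Let $X$ be an Hadamard space.*

(a) *If $X$ is finite-dimensional, there is a dense set $X_0\subset X$ such that every nonexpansive semigroup on $X$ is differentiable at every point of $X_0$.*

(b) *If closed balls of $X$ are compact and geodesics extend to lines, then every nonexpansive semigroup on $X$ is differentiable everywhere, and its speed is bounded on bounded sets.*

*Proof* We may assume that $X$ has more than one point. Let $S$ be a nonexpansive semigroup on $X$. By Theorem 3.4, its points of finite speed are dense.

**Step 1** Let $z\ne p$ have finite speed, and suppose that $S(t)p\ne p$. We claim that

$$\angle_p(S(t)p,z)\ge2\pi/3\quad\Longrightarrow\quad d(S(t)p,p)\le2t|S|(z).\tag{3.12}$$

Indeed, (2.4) gives $d(S(t)p,z)\ge d(p,z)+\frac12d(S(t)p,p)$. On the other hand, nonexpansiveness gives $d(S(t)p,z)\le d(p,z)+t|S|(z)$.

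**Step 2** We prove (a). Let $X_0$ consist of the points $p$ for which $\Sigma_pX$ has a compact subset $Z$ such that every direction is at distance $\pi$ from some element of $Z$. This set does not depend on $S$.

Let $p\in X_0$. The direction from $p$ to $z\ne p$ depends continuously on $z$, so the directions towards points of finite speed are dense in $\Sigma_pX$. Choose finitely many such points $z_j$ whose directions come within $\pi/3$ of every element of $Z$. Every direction at $p$ then makes an angle of at least $2\pi/3$ with the direction of some $z_j$. By (3.12), $|S|(p)\le2\max_j|S|(z_j)<\infty$.

It remains to show that $X_0$ meets every nonempty open set $O$. Among the closed balls of positive radius contained in $O$, choose one, $B$, of least dimension $n$. Then $n\ge1$, and the concentric closed ball $B'$ of half the radius also has dimension $n$. By Lemma 2.9(i), there is $p\in B'$ such that $\Sigma_pB'$ contains a round sphere $\mathbb S^{n-1}$. Now $\Sigma_pB'\subset\Sigma_pB=\Sigma_pX$. Lemma 2.9(ii), applied to $B$, shows that $p\in X_0$.

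**Step 3** We prove (b). Given a bounded set $B$, cover its closed $1$-neighborhood by finitely many balls of radius $\frac12$ centered at points $z_j$ of finite speed. Let $p\in B$ and $S(t)p\ne p$. Extend the geodesic from $S(t)p$ to $p$ by length $1$, to a point $q$, and choose $z_j$ with $d(q,z_j)\le\frac12$.

By (2.4), $\angle_p(q,z_j)\le\pi/6$, so $\angle_p(S(t)p,z_j)\ge5\pi/6$. Hence (3.12) gives $|S|\le2\max_j|S|(z_j)$ on $B$. In both (a) and (b), differentiability now follows from Theorem 3.4. □

## 4 Applications to finite families of monotone operators

Throughout this section, $A_1,\dots,A_N$ are monotone operators on an Hadamard space $X$ that satisfy the range condition. We assume that their domains have the same closure $C$, and that the semigroups $S_1,\dots,S_N$ which they generate commute. No operator is assumed to be bounded or to have a zero.

### 4.1 Application to the finite sum of resolvents

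Fix $\beta_0,\dots,\beta_N\in(0,1)$ with sum one. The dual space $X^*$ has no addition in general, so the expression $\sum_{i\ge1}\beta_iA_i$ has no direct meaning. However,

$$U(t)=S_1(\beta_1t)\cdots S_N(\beta_Nt)$$

is a nonexpansive semigroup on $C$. By Theorem 3.3, it is generated by a monotone operator $A$ satisfying the range condition, and $A$ plays the role of this sum. We show that the scheme (1.2), with $T=I$, computes its resolvents.

**Theorem 4.1** *Under the assumptions of this section, let $h$ be a contraction on $X$. Suppose that $\lambda_n>0$, $\alpha_n\in(0,1)$, $\lambda_n\to0$ and $\lambda_n/\alpha_n\to\mu\in(0,\infty)$. Then the sequence defined by*

$$\begin{cases}y_n=\beta_0x_n\oplus\beta_1J^{A_1}_{\lambda_n}x_n\oplus\cdots\oplus\beta_NJ^{A_N}_{\lambda_n}x_n,\\ x_n=\alpha_nh(x_n)\oplus(1-\alpha_n)y_n\end{cases}\tag{4.1}$$

*converges strongly to the unique fixed point of $J^A_\mu\circ h$.*

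*Proof* By Lemma 2.8, it suffices to treat $h\equiv x$. Put $\mu_n=\lambda_n(1-\alpha_n)/\alpha_n$, so that $\mu_n\to\mu$. Fix $n$ and write $p_i=J^{A_i}_{\lambda_n}x_n\in C$. By (2.3) and Lemma 2.3(iii), for all $y\in X$,

$$\sum_{i=1}^N\beta_i\big[d^2(x_n,y)-d^2(p_i,y)\big]\le\frac{\lambda_n}{\mu_n}Q(x,x_n,y).\tag{4.2}$$

Let $w\in C$ satisfy $L:=\max_i|S_i|(w)<\infty$. Such points are dense in $C$ by Theorem 3.6. By (3.9), the function $f(t)=d^2(x_n,\mathbf S(t)w)$ is locally Lipschitz on $[0,\infty)^N$, and hence differentiable almost everywhere.

Let $t$ be an interior point of differentiability and put $y=\mathbf S(t)w$. Since $d(S_i(r)y,y)\le Lr$, the Cauchy–Schwarz inequality gives

$$f(t+re_i)-f(t)\le d^2(p_i,S_i(r)y)-d^2(p_i,y)+2Lr\,d(x_n,p_i).$$

By Theorem 3.3(b), $p_i$ solves $V(x_n,\lambda_n)$ for $S_i$. Dividing by $r$ and letting $r\downarrow0$, we obtain

$$\begin{aligned}\partial_if(t)&\le\lambda_n^{-1}Q(x_n,p_i,y)+2L\,d(x_n,p_i)\\&\le\frac{d^2(x_n,y)-d^2(p_i,y)}{\lambda_n}-\frac{d^2(x_n,p_i)}{2\lambda_n}+2\lambda_nL^2.\end{aligned}$$

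Multiply by $\beta_i$, sum over $i$ and use (4.2). This gives

$$\sum_{i=1}^N\beta_i\partial_if(t)+\frac{\beta_1}{2\lambda_n}d^2(x_n,C)\le\frac1{\mu_n}Q(x,x_n,\mathbf S(t)w)+2\lambda_nL^2.$$

By Fubini's theorem, for almost every $t^0$ this holds almost everywhere on the ray $r\mapsto t^0+r(\beta_1,\dots,\beta_N)$. Integrating along such rays and letting $t^0\to0$, we get, for all $s>0$,

$$\begin{aligned}&d^2(x_n,U(s)w)-d^2(x_n,w)+\frac{\beta_1s}{2\lambda_n}d^2(x_n,C)\\&\qquad\le\frac1{\mu_n}\int_0^sQ(x,x_n,U(r)w)\,dr+2s\lambda_nL^2.\end{aligned}\tag{4.3}$$

As in Step 1 of the proof of Theorem 3.3, Lemma 2.3(iv) shows that $\{x_n\}$ is bounded. It then follows from (4.3) that $d^2(x_n,C)=O(\lambda_n)$, and that the remaining hypothesis of Lemma 3.2 holds for the semigroup $U$ and the parameter $\mu$. So $x_n$ converges to the solution of $V(x,\mu)$ for $U$, which is $J^A_\mu x$. □

### 4.2 Application to common approximate zeros

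Theorem 3.6 also merges approximate zeros of the separate operators into a common approximate zero. The bound on its location does not depend on the accuracies.

**Theorem 4.2** *Under the assumptions of this section, let $x\in C$ and let $R,\delta_1,\dots,\delta_N$ be positive. Suppose that for each $i$ there are $y_i\in D(A_i)$ and $y_i^*\in A_iy_i$ with $d(x,y_i)\le R$ and $\|y_i^*\|\le\delta_i$. Then for every $\varepsilon\in(0,1]$ there is $z\in C$ such that $d(x,z)\le2KN^3\varepsilon^{-3}R$ and*

$$d(z,J^{A_i}_\lambda z)\le(1+\varepsilon)\delta_i\lambda\qquad(\lambda>0,\ 1\le i\le N).$$

*Proof* By (2.6) and (3.7), $|S_i|(y_i)\le\delta_i$. Hence $d(S_i(r)x,x)\le\delta_ir+2R$ for all $r\ge0$. Apply Theorem 3.6(a) with $L_i=\delta_i$ and $\eta=2R$, and then use (3.7) at $z$. □
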